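\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Proposition}{\textbf{Proposition}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Corollary}{\textbf{Corollary}}

\begin{document}

\title{The Equivocation of the AAA Method\\ for Coded Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AAA method forms a secret key as the XOR of $n$ packets shared by two users. This paper gives a formula for the equivocation of that key when the packets are independent uniform codewords of one linear code of length $N$, and Eve receives them through independent memoryless symmetric channels. The formula is a minimum over the partitions of the packets. For erasure channels, it is proved for every linear code, with an error of at most $n$ times the equivocation of one packet at capacity. So, for fixed $n$, it holds up to $o(N)$ for every capacity-achieving family. The same argument shows that, away from at most $n-1$ critical rates, every MDS code behaves as a higher-order MDS code on a random erasure pattern, except with exponentially small probability. For arbitrary binary symmetric-output channels and fixed $n$, the formula is proved up to $o(N)$ for Reed--Muller codes. Also found is the number of packets needed for strong secrecy, under a condition on the dual code and a margin on Eve's channel. It grows as $\log N$, whereas the estimate that per-packet equivocations add until the key is full predicts a constant. That estimate is shown to be correct to first order for Gaussian channels and codes that attain the wideband limit.
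\end{abstract}

\begin{IEEEkeywords}
Secret-key generation, equivocation, linear codes, higher-order MDS codes, Reed--Muller codes.
\end{IEEEkeywords}

\section{Introduction}
The accumulative, adaptable and additive (AAA) method \cite{HuaSP}, \cite{HuaRemark}, like the earlier method of dynamic secrets \cite{Xiao}, obtains a key from ordinary traffic. Two users who share the $L$-bit messages $\mathbf{m}_1,\cdots,\mathbf{m}_n$ take $\mathbf{k}=\mathbf{m}_1\oplus\cdots\oplus\mathbf{m}_n$. For independent uniform messages, the key is perfect once Eve has learned nothing about one of them. But a radio receiver that fails to decode a packet still holds a noisy copy of its codeword. So the security of the method depends on how partial uncertainties combine. Hua \cite[Sec.~II-C]{HuaRemark} models the uncertainty about packet $i$ as a subspace of dimension $l_i$, and argues heuristically that the sum of these subspaces is likely to have the dimension
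\begin{equation}\label{eq:additive}
  r_n=\min\Big(L,\sum_{i=1}^n l_i\Big).
\end{equation}
We call \eqref{eq:additive} the additive estimate.

The difficulty is that all packets use the same code. For erasures and a \emph{generic} code over a large field, $r_n$ is given by a minimum over partitions, which goes back to Lov\'asz \cite{Lovasz} and is central to the work of Brakensiek, Gopi and Makam \cite{BGM}. Codes that attain the generic value for all erasure patterns are called MDS of order $n$. At a constant rate, order three already requires a field of exponential size \cite{BDG}. Relaxed versions hold for particular random constructions, e.g., see \cite{AGL}. For noisy channels, related rate regions are known for random linear codes \cite{Lim}. Reed--Muller (RM) codes are known to achieve the capacity of binary and certain non-binary channels \cite{Kudekar}, \cite{RP}, \cite{AS}, \cite{RPq}, and their decodable region has been studied for two users with correlated noise \cite{ASAU}. Here we need the amount of uncertainty that remains when decoding fails, for a given code and any number of packets.

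In section \ref{sec:performance}, this uncertainty is determined. The main finding is that for random erasures no higher-order property of the code is needed: \emph{any code that is optimal for one packet has the generic behavior for every fixed number of packets} (Theorem \ref{th:erasure}). The same formula is then proved for RM codes on all binary memoryless symmetric (BMS) channels (Theorem \ref{th:RM}). Its saturated branch is proved for all linear codes with good duals, provided Eve's channel is weak enough (Theorem \ref{th:strong}). Section \ref{sec:comparison} compares the formula with \eqref{eq:additive}, and shows that \eqref{eq:additive} is correct in the wideband Gaussian limit (Theorem \ref{th:gauss}).

\section{Performance of the AAA Method with Coded Packets}\label{sec:performance}
Let $\mathcal{C}$ be a binary linear code of length $N$, dimension $L\geq1$ and rate $R=L/N$. Put $\rho\doteq1-R$, and let $\mathbf{H}$ be a parity-check matrix with $N\rho$ rows. The messages are independent and uniform, and $\mathbf{m}_i$ is linearly encoded into $\mathbf{c}_i\in\mathcal{C}$. So the key is in one-to-one correspondence with $\sum_i\mathbf{c}_i$.

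Eve receives packet $i$ through a BMS channel. Any such channel is equivalent to a binary symmetric channel whose crossover probability $\theta_i\in[0,\frac12]$ is a random state known to the receiver. The states are drawn independently for each packet and position. Thus Eve has the states and $\mathbf{y}_i=\mathbf{c}_i+\mathbf{e}_i$. An erasure channel has $\theta_i=\frac12$ with probability $\mu_i$, and $\theta_i=0$ otherwise. Binary signaling in Gaussian noise is another example. All entropies are in bits and are conditioned on the states, which are left out of the notation. The equivocation of the key is
\begin{equation}
  \epsilon_n\doteq\mathbb{H}(\mathbf{k}|\mathbf{y}_1,\cdots,\mathbf{y}_n).
\end{equation}

Let $e_1,\cdots,e_n$ be the noise bits at one position. For a nonempty set $P$ of packets, define
\begin{equation}
  h_P\doteq\mathbb{H}\Big(\sum_{i\in P}e_i\Big),\qquad C_P\doteq1-h_P.
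\end{equation}
Here $C_P$ is the capacity of the channel formed by adding Eve's observations of the packets in $P$. We write $h_i$ and $C_i$ when $P=\{i\}$. The formula to be established is $\epsilon_n\approx ND$, where
\begin{equation}\label{eq:D}
  D\doteq\min_{\Pi}\sum_{P\in\Pi}(R-C_P)^+
\end{equation}
and $\Pi$ runs over the partitions of $\{1,\cdots,n\}$. Each partition is a strategy for Eve. She adds her observations within each block, and then attacks the sum of each block separately. The content of the formula is that joint processing does no better.

\subsection{Reduction to a Decoding Problem}
Let $V$ be a binary vector space of dimension $k$. A \emph{noise} on $V$ is a random $z\in V$ together with side information $w$. Take $N$ independent copies $(\mathbf{z},\mathbf{w})$, so that $\mathbf{H}\mathbf{z}\in V^{N\rho}$. For subspaces $U\subseteq V$ and $0\leq t\leq1$, define
\begin{align}
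  G(z)&\doteq\mathbb{H}(\mathbf{z}|\mathbf{H}\mathbf{z},\mathbf{w}),\\
  a(U)&\doteq\mathbb{H}(z|z\bmod U,w),\\
  A_t(z)&\doteq\max_U\,[a(U)-t\dim U],\\
  \Gamma(z)&\doteq G(z)-NA_\rho(z).
\end{align}
Suppose that $\mathbf{x}$ is uniform on $\mathcal{C}_V\doteq\{\mathbf{x}\in V^N:\mathbf{H}\mathbf{x}=0\}$, which consists of $k$ parallel copies of $\mathcal{C}$. Then $\mathbf{x}+\mathbf{z}$ reveals exactly $\mathbf{H}\mathbf{z}$ about $\mathbf{z}$, and hence
\begin{equation}\label{eq:channel}
  G(z)=\mathbb{H}(\mathbf{x}|\mathbf{x}+\mathbf{z},\mathbf{w}).
\end{equation}

Each $e_i$ is a noise on $\mathbb{F}_2$, with $A_t(e_i)=(h_i-t)^+$. With $e_\Sigma\doteq\sum_ie_i$, we also use the noise
\begin{equation}
  z^*\doteq(e_1,\cdots,e_{n-1},e_n-e_\Sigma).
\end{equation}
It lies in the $(n-1)$-dimensional space $V^*$ of zero-sum vectors. Its side information consists of the states and $e_\Sigma$.

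\begin{Lemma}\label{le:reduction}
For every noise, $\Gamma(z)\geq0$. Moreover,
\begin{align}
  \epsilon_n&=\sum_iG(e_i)-G(z^*),\label{eq:split}\\
  A_t(z^*)&=\sum_i(h_i-t)-\min_\Pi\sum_{P\in\Pi}(h_P-t),\label{eq:At}\\
  D&=\sum_iA_\rho(e_i)-A_\rho(z^*),\label{eq:DA}
\end{align}
and consequently
\begin{equation}\label{eq:master}
  \epsilon_n-ND=\sum_i\Gamma(e_i)-\Gamma(z^*).
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Given $\mathbf{w}$ and $\mathbf{z}\bmod U$, the entropy of $\mathbf{z}$ is $Na(U)$, while $\mathbf{H}\mathbf{z}$ takes at most $|U|^{N\rho}$ values. Hence $G(z)\geq N[a(U)-\rho\dim U]$ for each $U$, i.e., $\Gamma(z)\geq0$.

Let $\mathbf{s}_i=\mathbf{H}\mathbf{e}_i$, $\mathbf{s}=(\mathbf{s}_1,\cdots,\mathbf{s}_n)$ and $\mathbf{e}_\Sigma=\sum_i\mathbf{e}_i$. As in \eqref{eq:channel},
\begin{equation}\label{eq:syndrome}
  \epsilon_n=\mathbb{H}(\mathbf{e}_\Sigma|\mathbf{s}).
\end{equation}
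By the chain rule, this equals $\sum_i\mathbb{H}(\mathbf{e}_i|\mathbf{s}_i)-\mathbb{H}(\mathbf{e}_1,\cdots,\mathbf{e}_n|\mathbf{s},\mathbf{e}_\Sigma)$, which is \eqref{eq:split}.

To prove \eqref{eq:At}, fix $U\subseteq V^*$ and put $d=n-\dim U$. Let $v_i$ be the image of the $i$th unit vector in $\mathbb{F}_2^n/U$. The $v_i$ span this $d$-dimensional space, and none is zero because $U\subseteq V^*$. Knowing $z^*\bmod U$ and $e_\Sigma$ is the same as knowing $\sum_ie_iv_i$. So
\[
  a(U)=\sum_ih_i-\mathbb{H}\Big(\sum_ie_iv_i\Big).
\]
Choose a basis among the $v_i$. Let $P_b$ be the set of $i$ for which the last nonzero coordinate of $v_i$ is the $b$th. The sets $P_1,\cdots,P_d$ are nonempty and form a partition $\Pi$. The noise bits indexed by $P_{b+1}\cup\cdots\cup P_d$ determine all coordinates of $\sum_ie_iv_i$ after the $b$th. Given these bits, the $b$th coordinate is a translate of $\sum_{i\in P_b}e_i$. The chain rule therefore gives $\mathbb{H}(\sum_ie_iv_i)\geq\sum_bh_{P_b}$, and hence
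\[
  a(U)-t\dim U\leq\sum_i(h_i-t)-\sum_{P\in\Pi}(h_P-t).
\]
Conversely, for any $\Pi$, equality holds when $U$ consists of the vectors with zero sum on each block. This proves \eqref{eq:At}.

By \eqref{eq:At}, the right side of \eqref{eq:DA} is
\[
  \sum_i(\rho-h_i)^++\min_\Pi\sum_{P\in\Pi}(h_P-\rho),
\]
whereas $D=\min_\Pi\sum_P(h_P-\rho)^+$. Since $h_P$ is nondecreasing in $P$, neither sum over $\Pi$ increases when an index with $h_i<\rho$ is made a singleton. Once all such indices are singletons, every other block has $h_P\geq\rho$, and the two expressions agree.
\end{IEEEproof}

Suppose that the $n\geq2$ channels are identical, and write $h_{(j)}$ and $C_{(j)}$ for a block of size $j$. The sequence $h_{(j)}$ is concave, since $h_{(j+1)}-h_{(j)}=\mathbb{I}(e_1;e_1+\cdots+e_{j+1})$ is nonincreasing. Bounding it below by its chord on $[1,n]$ shows that a partition with $d$ blocks satisfies
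\[
  nh_{(1)}-\sum_{P}h_P\leq(n-d)\bar h,\qquad \bar h\doteq\frac{nh_{(1)}-h_{(n)}}{n-1},
\]
with equality for $d=1$ and $d=n$. It follows that
\begin{align}
  A_t(z^*)&=(n-1)(\bar h-t)^+,\label{eq:Aiid}\\
  D&=\min\{n(R-C_{(1)})^+,\,(R-C_{(n)})^+\}.\label{eq:Diid}
\end{align}

\subsection{Erasure Channels}
Let $E_i$ be the set of positions erased in packet $i$. Eve's uncertainty about $\mathbf{c}_i$ is the subcode supported on $E_i$. In the notation of \eqref{eq:additive}, this subcode has dimension $l_i$, the sum of the $n$ subcodes has dimension $r_n$, and $\epsilon_n=\mathbb{E}\{r_n\}$.

Let $g(\lambda)$ be the equivocation of one packet at erasure probability $\lambda$, and put
\begin{equation}
  \gamma(\lambda)\doteq g(\lambda)-N(\lambda-\rho)^+\geq0.
\end{equation}
One more erasure adds zero or one to the dimension, so $0\leq g'\leq N$. Hence $\gamma$ is nondecreasing on $[0,\rho]$ and nonincreasing on $[\rho,1]$, and its maximum is $g(\rho)$.

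\subsubsection{Analysis}
\begin{Theorem}\label{th:erasure}
For every linear code, every $n$ and all erasure probabilities $\mu_1,\cdots,\mu_n$,
\begin{equation}\label{eq:main}
  |\epsilon_n-ND|\leq n\,g(1-R),
\end{equation}
where $D$ is given by \eqref{eq:D} with $C_P=\prod_{i\in P}(1-\mu_i)$.
\end{Theorem}

The theorem rests on a comparison that holds for any noise of linear type. Its proof joins the principal partition of a supermodular function \cite{Fujishige} with the position-by-position replacement used to compare channels \cite{KM}.

\begin{Proposition}\label{pr:erasure}
Suppose that, given $w$, the noise $z$ is uniform on a coset of a subspace $S=S(w)$ of $V$. There are $\lambda_1,\cdots,\lambda_k\in[0,1]$, depending only on the law of $S$, such that $A_t(z)=\sum_b(\lambda_b-t)^+$ for all $t\in[0,1]$ and, for every linear code,
\begin{equation}\label{eq:compare}
  G(z)\leq\sum_{b=1}^kg(\lambda_b).
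\end{equation}
In particular, $\Gamma(z)\leq\sum_b\gamma(\lambda_b)\leq kg(\rho)$.
\end{Proposition}
\begin{IEEEproof}
Here $a(U)=\mathbb{E}\dim(S\cap U)$ and $G(z)=\mathbb{E}\{Q\}$, where $S_1,\cdots,S_N$ are independent copies of $S$ and
\begin{equation}\label{eq:Q}
  Q\doteq\dim\{\mathbf{x}\in\mathcal{C}_V:x_j\in S_j\text{ for all }j\}.
\end{equation}

\emph{Step 1: a chain of subspaces.} Put $f_t(U)=a(U)-t\dim U$. Since $S\cap(U+U')\supseteq(S\cap U)+(S\cap U')$, we have
\[
  f_t(U+U')+f_t(U\cap U')\geq f_t(U)+f_t(U').
\]
Let $U_t$ be a maximizer of $f_t$ of the largest dimension. Suppose that a subspace $U$ satisfies $f_t(U)\geq f_t(U')$ for all $U'\subseteq U$. Then
\[
  f_t(U+U_t)\geq f_t(U_t)+f_t(U)-f_t(U\cap U_t)\geq f_t(U_t),
\]
and so $U\subseteq U_t$. This applies to $U=U_{t'}$ for $t'\geq t$. Therefore the $U_t$ form a decreasing chain.

Now fix any subspace $B$, and let $B_t$ maximize $f_t$ among the subspaces of $B$. The same observation gives $B_t\subseteq B\cap U_t$. The function $t\mapsto f_t(B_t)$ is continuous and piecewise linear, with slope $-\dim B_t$ outside finitely many points. It equals $a(B)$ at $t=0$ and zero at $t=1$. Hence
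\[
  a(B)=\int_0^1\dim B_t\,dt\leq\int_0^1\dim(B\cap U_t)\,dt.
\]
Let $S'=U_\tau$ with $\tau$ uniform on $[0,1]$. We have shown that
\begin{equation}\label{eq:dominate}
  \mathbb{E}\dim(B\cap S)\leq\mathbb{E}\dim(B\cap S')\quad\text{for all }B.
\end{equation}

\emph{Step 2: replacement.} Fix a position $j$ and the subspaces at all other positions. Let $\mathcal{M}$ be the space of words of $\mathcal{C}_V$ that obey these other constraints, and let $B=\{x_j:\mathbf{x}\in\mathcal{M}\}$. Then
\[
  Q=\dim\{\mathbf{x}\in\mathcal{M}:x_j=0\}+\dim(B\cap S_j).
\]
By \eqref{eq:dominate}, replacing $S_j$ by an independent copy $S_j'$ of $S'$ does not decrease $\mathbb{E}\{Q\}$. We do this for $j=1,\cdots,N$ in turn.

\emph{Step 3: decoupling.} Choose a basis $u_1,\cdots,u_k$ of $V$ such that each $U_t$ is spanned by an initial segment of it. Put $\lambda_b=\mathrm{Prob}(u_b\in S')$. In this basis, a word of $\mathcal{C}_V$ is a $k$-tuple of words of $\mathcal{C}$. The new constraints say exactly that the $b$th word is supported on $\{j:u_b\in S_j'\}$. This set contains each position independently with probability $\lambda_b$. So the new mean of $Q$ is $\sum_bg(\lambda_b)$, which proves \eqref{eq:compare}. Finally,
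\[
  A_t(z)=\int_t^1\dim U_\tau\,d\tau=\sum_b(\lambda_b-t)^+,
\]
which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:erasure}]
Given its side information, $z^*$ is uniform on a coset of the space of zero-sum vectors supported on the packets erased at that position. So Proposition \ref{pr:erasure} gives $0\leq\Gamma(z^*)\leq(n-1)g(\rho)$. Also $0\leq\Gamma(e_i)=\gamma(\mu_i)\leq g(\rho)$. Now apply \eqref{eq:master}.
\end{IEEEproof}

\subsubsection{Discussion}
Equality holds in \eqref{eq:main} for $n=1$ and $\mu_1=\rho$. Therefore a family of codes satisfies $\epsilon_n=ND+o(N)$ for every fixed $n$, uniformly over erasure channels, \emph{if and only if} $g(\rho)=o(N)$. Since $g'\leq N$, this condition holds for every family that achieves the erasure capacity. Examples are capacity-achieving LDPC codes \cite{Luby}, polar codes designed for erasures \cite{Arikan}, and RM codes \cite{Kudekar}.

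Theorem \ref{th:erasure} and its proof are valid over any finite field, with entropies measured in symbols. The only change is in Lemma \ref{le:reduction}, where the sum over $P_b$ acquires nonzero coefficients. These do not affect its entropy under erasures. For MDS codes, the conclusion becomes an exact equality.

\begin{Corollary}\label{co:MDS}
Let $\mathcal{C}$ be any MDS code over any finite field. Let $\lambda_1,\cdots,\lambda_{n-1}$ be the numbers given by Proposition \ref{pr:erasure} for $z^*$, which by \eqref{eq:At} depend only on $\mu_1,\cdots,\mu_n$. Then
\begin{equation}\label{eq:generic}
  r_n=\min_\Pi\sum_{P\in\Pi}\Big(\Big|\bigcup_{i\in P}E_i\Big|-(N-L)\Big)^+
\end{equation}
except with probability at most $N\sum_b\exp(-2N(\lambda_b-\rho)^2)$.
\end{Corollary}
\begin{IEEEproof}
For a fixed erasure pattern, $l_i=(|E_i|-N\rho)^+$ and $r_n=\sum_il_i-Q$, with $Q$ as in \eqref{eq:Q}. Counting unknowns and equations gives
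\[
  Q\geq Q_U\doteq\sum_j\dim(S_j\cap U)-N\rho\dim U
\]
for every $U\subseteq V^*$. The proofs of \eqref{eq:At} and \eqref{eq:DA} use only that the $e_i$ are independent given the states. So they apply to the states at a uniformly chosen position of the fixed pattern. They show that the right side of \eqref{eq:generic} equals $\sum_il_i-\max_UQ_U$.

Thus \eqref{eq:generic} holds whenever the nonnegative integer $Q-Q_{U_\rho}$ is zero, where $U_\rho$ is the subspace in the proof of Proposition \ref{pr:erasure}. The mean of this integer is $\Gamma(z^*)\leq\sum_b\gamma(\lambda_b)$. For an MDS code, $g(\lambda)=\mathbb{E}(\xi-N\rho)^+$ with $\xi$ binomial with parameters $N$ and $\lambda$. Hoeffding's inequality then gives $\gamma(\lambda)\leq N\exp(-2N(\lambda-\rho)^2)$ on either side of $\rho$.
\end{IEEEproof}

The right side of \eqref{eq:generic} is the generic value of \cite{BGM}. While attaining it for all patterns requires an exponentially large field, every Reed--Solomon code attains it for typical patterns away from the critical rates $1-\lambda_b$.

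\subsection{Noisy Channels}
Let $\mathrm{RM}(\ell,m)$, with $0\leq\ell\leq m$ and $m\geq2$, be the code of length $N=2^m$ formed by the polynomials of degree at most $\ell$ on $\mathbb{F}_2^m$. It is invariant under the invertible affine maps of $\mathbb{F}_2^m$.

\begin{Theorem}\label{th:RM}
For $\mathcal{C}=\mathrm{RM}(\ell,m)$, every $n$ and any $n$ BMS channels,
\begin{equation}
  |\epsilon_n-ND|\leq14\,n2^n\,Nm^{-1/6}.
\end{equation}
\end{Theorem}

By \eqref{eq:master}, the theorem follows from the next proposition, applied with $k=1$ and $k=n-1$.

\begin{Proposition}\label{pr:RM}
For $\mathcal{C}=\mathrm{RM}(\ell,m)$ and every noise $z$ on a space $V$ of dimension $k$, we have $\Gamma(z)\leq14\,k2^kNm^{-1/6}$.
\end{Proposition}

For $k=1$, this is a form of the capacity theorem of Reeves and Pfister \cite{RP}. Steps 1 and 2 below adapt their nesting and variance argument; see also \cite{AS}, \cite{PR}. Step 3 is an induction over subspaces, which gives the equivocation whether or not decoding succeeds.

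\begin{IEEEproof}
Put $\delta=m^{-1/6}$ and $\kappa=k\delta^2$. We use \eqref{eq:channel}, and write $y_j=(x_j+z_j,w_j)$ for $j\in\mathbb{F}_2^m$. Also $\mathbf{y}_{\sim j}$ denotes all outputs other than $y_j$.

For $0\leq t\leq\delta$, modify the noise as follows. It is kept with probability $1-\delta$, set to zero with probability $t$, and made uniform with probability $\delta-t$. The choice is added to the side information. One output carries at most $k$ bits about $\mathbf{x}$, given the others. So the modification changes $G(z)$ by at most $k\delta N$. It changes each $a(U)$ by at most $k\delta$. Hence it changes $\Gamma(z)$ by at most $2k\delta N$. We work with the modified noise until the last paragraph.

\emph{Step 1: choice of $t$.} Let $F$ be a hyperplane of $\mathbb{F}_2^m$ through $0$. The restriction of $\mathcal{C}$ to $F$ or to its complement $F^c$ has a rate $R'$ with
\[
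  R'-R=2^{-m}\binom{m-1}{\ell}\leq m^{-1/2}.
\]
Define $J(t)=\frac1N\mathbb{I}(\mathbf{y}_F;\mathbf{y}_{F^c})$, which by symmetry does not depend on $F$. Then
\[
  0\leq J(t)\leq\tfrac1N\mathbb{I}(\mathbf{x}_F;\mathbf{x}_{F^c})=k(R'-R)\leq k\delta^3.
\]
As the channel is memoryless, $NJ(t)=2\mathbb{I}(\mathbf{x}_F;\mathbf{y}_F)-\mathbb{I}(\mathbf{x};\mathbf{y})$. Increasing $t$ turns useless outputs into exact ones, so
\[
  \frac{d}{dt}\mathbb{I}(\mathbf{x};\mathbf{y})=\sum_j\mathbb{H}(x_j|\mathbf{y}_{\sim j})=N\mathbb{H}(x_0|\mathbf{y}_{\sim0}),
\]
and likewise on $F$. Therefore
\[
  J'(t)=\mathbb{H}(x_0|\mathbf{y}_{F\setminus\{0\}})-\mathbb{H}(x_0|\mathbf{y}_{\sim0}).
\]
We fix a $t\in[0,\delta]$ with $J'(t)\leq\kappa$.

\emph{Step 2: each linear function of $x_0$ is nearly known or nearly unknown.} For a nontrivial character $\chi:V\to\{\pm1\}$, put
\[
  \phi=\chi(x_0)\,\mathbb{E}\{\chi(x_0)|\mathbf{y}_{\sim0}\}.
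\]
Define $\phi_F$ in the same way with $\mathbf{y}_{F\setminus\{0\}}$ in place of $\mathbf{y}_{\sim0}$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
  \mathbb{E}(\phi-\phi_F)^2\leq(2\ln2)J'(t)\leq2\kappa.
\end{equation}
Adding a codeword $\mathbf{x}'$ to $\mathbf{x}$ multiplies both factors of $\phi$ by $\chi(x_0')$. So $\phi$ is a function of the independent pairs $(z_j,w_j)$, $j\neq0$, alone. Likewise, $\phi_F$ is a function of the pairs with $j\in F\setminus\{0\}$. Also $\mathbb{E}\phi=\mathbb{E}\phi^2\doteq M_\chi$.

Write the orthogonal (Hoeffding) decomposition $\phi=\sum_T\phi^T$, where $T\subseteq\mathbb{F}_2^m\setminus\{0\}$. The best mean-square approximation of $\phi$ by a function of the pairs in $F$ is $\sum_{T\subseteq F}\phi^T$. So \eqref{eq:pinsker} implies
\[
  \sum_{T\not\subseteq F}\mathbb{E}(\phi^T)^2\leq2\kappa.
\]
Each nonempty $T$ fails to lie in at least half of the hyperplanes $F$. Averaging over $F$ gives $M_\chi(1-M_\chi)=\mathrm{Var}(\phi)\leq4\kappa$. Hence, for each $\chi$, either $M_\chi\leq8\kappa$ or $M_\chi\geq1-8\kappa$.

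\emph{Step 3: induction.} Let $N\beta_k$ be the supremum of $\Gamma$ over all noises on spaces of dimension $k$. Clearly $\beta_0=0$.

Suppose first that $M_\chi\leq8\kappa$ for all nontrivial $\chi$. Since $x_0$ is uniform, the chi-square bound on divergence and Parseval's identity give
\[
  \mathbb{I}(x_0;\mathbf{y}_{\sim0})\leq\log_2\Big(1+\sum_\chi M_\chi\Big)\leq12\cdot2^k\kappa.
\]
In any ordering of the positions,
\[
  \mathbb{I}(\mathbf{x};\mathbf{y})=\sum_j[\mathbb{I}(x_j;y_j)-\mathbb{I}(y_j;\mathbf{y}_{<j})].
\]
Here $\mathbb{I}(x_j;y_j)=k-a(V)$ and $\mathbb{I}(y_j;\mathbf{y}_{<j})\leq\mathbb{I}(x_0;\mathbf{y}_{\sim0})$. Since $\mathbb{H}(\mathbf{x})=NkR$, we obtain
\[
  G(z)/N\leq a(V)-\rho k+12\cdot2^k\kappa\leq A_\rho(z)+12k2^k\delta.
\]

Otherwise, $M_\chi\geq1-8\kappa$ for some nontrivial $\chi$. Let $U$ be its kernel. The entropy of a bit with parameter $p$ is at most $2\sqrt{p(1-p)}$. So, at every position,
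\[
  \mathbb{H}(\chi(x_j)|\mathbf{y})\leq\mathbb{E}\sqrt{1-\phi^2}\leq\sqrt{8\kappa}\leq3k\delta.
\]
It follows that $G(z)\leq3k\delta N+\mathbb{H}(\mathbf{x}|\mathbf{y},\mathbf{x}\bmod U)$. The last term is $G(z')$ for a noise $z'$ on $U$. Namely, $z'$ is $z$ minus a fixed representative of its coset, and its side information is $(w,z\bmod U)$. The noises $z$ and $z'$ have the same function $a$ on the subspaces of $U$, so $A_\rho(z')\leq A_\rho(z)$. Hence
\[
  G(z)/N\leq A_\rho(z)+3k\delta+\beta_{k-1}.
\]

Returning to the original noise, we have
\[
  \beta_k\leq2k\delta+\max\{12k2^k\delta,\ 3k\delta+\beta_{k-1}\}.
\]
By induction, $\beta_k\leq14k2^k\delta$.
\end{IEEEproof}

\subsection{Number of Packets Needed for Strong Secrecy}
An error of $o(N)$ is too large to decide whether the leakage $L-\epsilon_n$ tends to zero. We now give a finer bound, which holds for noisy channels and arbitrary linear codes. Assume identical channels, and put
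\begin{equation}
  \eta\doteq\mathbb{E}(1-2\theta)^2,\qquad\lambda^{(n)}\doteq1-\frac{n\eta-\eta^n}{n-1}.
\end{equation}
An erasure channel has $\eta=1-\mu$. A binary symmetric channel with crossover probability $(1-u)/2$ has a capacity between $u^2/(2\ln2)$ and $u^2$. Taking $u=\prod_i(1-2\theta_i)$ gives
\begin{equation}\label{eq:Cn}
  \eta^n/(2\ln2)\leq C_{(n)}\leq\eta^n.
\end{equation}

\begin{Theorem}\label{th:strong}
Let $n\geq2$ packets be received through the same BMS channel, and suppose that $\lambda^{(n)}\geq1-R$. For every binary linear code,
\begin{equation}\label{eq:strong}
  |L-\epsilon_n-NC_{(n)}|\leq(n-1)\gamma(\lambda^{(n)}).
\end{equation}
If the channel is an erasure channel and no coordinate of $\mathcal{C}$ is identically zero, then $p_n\doteq\mathrm{Prob}(r_n=L)$ satisfies
\begin{equation}\label{eq:pn}
  0\leq(1-\eta^n)^N-p_n\leq(n-1)\gamma(\lambda^{(n)}).
\end{equation}
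\end{Theorem}
\begin{IEEEproof}
Define the nonnegative quantities
\[
  \Delta=(n-1)N\rho-\mathbb{H}(\mathbf{s}|\mathbf{e}_\Sigma),\qquad\Delta_i=N\rho-\mathbb{H}(\mathbf{s}_i).
\]
By \eqref{eq:syndrome}, $\epsilon_n=\mathbb{H}(\mathbf{e}_\Sigma)+\mathbb{H}(\mathbf{s}|\mathbf{e}_\Sigma)-\sum_i\mathbb{H}(\mathbf{s}_i)$. Hence
\begin{equation}\label{eq:leak}
  L-\epsilon_n=N-\mathbb{H}(\mathbf{e}_\Sigma)+\Delta-\sum_i\Delta_i,
\end{equation}
where $N-\mathbb{H}(\mathbf{e}_\Sigma)=NC_{(n)}$. Given $\mathbf{e}_\Sigma$, the first $n-1$ syndromes determine the last. So $\Delta\geq(n-1)\Delta_1$, and therefore $|\Delta-n\Delta_1|\leq\Delta$. It remains to bound $\Delta$.

Let $\mathbf{x}$ be uniform on all of $(V^*)^N$, and send each of its $nN$ bits through the channel to get $\mathbf{y}$. Then $\mathbf{y}$ reveals exactly $\mathbf{e}_\Sigma$ about the noise, and so $\Delta=\mathbb{I}(\mathbf{H}\mathbf{x};\mathbf{y})$. We use the following inequality \cite{AG}: if $Y$ is the output of a binary symmetric channel with input $X$ and crossover probability $\theta$, and $W\to X\to Y$ is a Markov chain, then $\mathbb{I}(W;Y)\leq(1-2\theta)^2\,\mathbb{I}(W;X)$. Apply it to one output, conditioned on all the others, and average over $\theta$. As in \cite{PW}, it shows that $\mathbb{I}(\mathbf{H}\mathbf{x};\mathbf{y})$ does not decrease when this output is replaced by that of an erasure channel with $\mu=1-\eta$.

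So it suffices to bound $\Delta$ for this erasure channel. There $\bar h=\lambda^{(n)}$, and by \eqref{eq:Aiid} all the numbers $\lambda_b$ for $z^*$ equal $\lambda^{(n)}$. Also
\[
  \mathbb{H}(\mathbf{s}|\mathbf{e}_\Sigma)=(n-1)N\lambda^{(n)}-G(z^*).
\]
Proposition \ref{pr:erasure} now gives
\[
  \Delta\leq(n-1)[g(\lambda^{(n)})-N(\lambda^{(n)}-\rho)]=(n-1)\gamma(\lambda^{(n)}),
\]
which proves \eqref{eq:strong}.

For erasures, let $\nu$ be the number of positions erased in no packet. Then $\mathrm{Prob}(\nu=0)=(1-\eta^n)^N$. If $\nu>0$, Eve knows a coordinate of $\sum_i\mathbf{c}_i$, and so $r_n<L$. In the other direction, \eqref{eq:leak} holds for each fixed pattern. It gives $L-r_n\leq\nu+\Delta'$, where $\Delta'$ is a nonnegative integer with mean $\Delta$. Markov's inequality proves \eqref{eq:pn}.
\end{IEEEproof}

\begin{Corollary}\label{co:threshold}
Consider binary linear codes with $N\to\infty$ and $R\to R_0$, such that $\gamma(\lambda)\log N\to0$ for each fixed $\lambda>1-R_0$. Let all packets be received through a fixed BMS channel with $0<\eta<R_0$. Then $L-\epsilon_n\to0$ if and only if
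\begin{equation}
  n-\frac{\log N}{\log(1/\eta)}\to+\infty.
\end{equation}
\end{Corollary}
\begin{IEEEproof}
Put $n_0=\lfloor\log N/\log(1/\eta)\rfloor$. For $n_0\leq n\leq2n_0$, we have $\lambda^{(n)}\to1-\eta>1-R_0$. So \eqref{eq:strong} gives $L-\epsilon_n=NC_{(n)}+o(1)$ uniformly in this range, and the claim follows there from \eqref{eq:Cn}. In particular, the leakage is bounded away from zero at $n_0$ and tends to zero at $2n_0$. Since it is nonincreasing in $n$, the claim holds for all $n$.
\end{IEEEproof}

For $\lambda\geq\rho$, $\gamma(\lambda)$ is the equivocation of the dual code at erasure probability $1-\lambda$. It is at most $N$ times the bit erasure probability of that code. For RM codes with $0<R_0<1$ and fixed $\lambda>1-R_0$, this probability decays faster than any power of $N$ \cite{Kudekar}. So the corollary applies to them. By \eqref{eq:Cn}, the margin $\eta<R_0$ holds whenever Eve's capacity is below $R_0/(2\ln2)$.

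\section{Comparison with the Additive Estimate}\label{sec:comparison}

\subsection{Gaussian channels in the wideband limit}
When Eve's capacities are small, $C_P$ is of a smaller order for every block with two or more packets. This suggests that \eqref{eq:additive} is correct at low rates. For Gaussian channels, this can again be deduced from the performance of the code on one packet.

Let Eve receive each bit $c$ of packet $i$ as $\sqrt{\sigma_i}(-1)^c$ plus real standard Gaussian noise. Let $q(\sigma)$ be the equivocation of one packet at the signal-to-noise ratio $\sigma$. Put $\sigma_0\doteq2R\ln2$, which corresponds to the limit $E_b/N_0=\ln2$, and put $\alpha_i\doteq(1-\sigma_i/\sigma_0)^+$.

\begin{Theorem}\label{th:gauss}
For every binary linear code, every $n$ and all $\sigma_1,\cdots,\sigma_n\geq0$,
\begin{equation}
  \Big|\epsilon_n-\min\Big(L,\sum_iL\alpha_i\Big)\Big|\leq n\,q(\sigma_0).
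\end{equation}
\end{Theorem}
\begin{IEEEproof}
We use two facts about parallel Gaussian channels with a fixed joint input distribution. First, the derivative of the mutual information (in nats) with respect to one signal-to-noise ratio is half the minimum mean-square error of that input \cite{GSV}. Second, the mutual information is jointly concave in the signal-to-noise ratios \cite{PP}.

The first fact gives $0\leq-q'\leq N/(2\ln2)=L/\sigma_0$. Since $q(0)=L$,
\[
  L\alpha_i\leq q(\sigma_i)\leq L\alpha_i+q(\sigma_0).
\]
By the chain rule, $\epsilon_n=\sum_iq(\sigma_i)-\Psi(\sigma_1,\cdots,\sigma_n)$, where $\Psi$ is the entropy of all packets given the key and all outputs. The upper bound follows from $\Psi\geq0$ and $\epsilon_n\leq L$.

For the lower bound, we can assume $\sum_i\alpha_i\leq1$. Otherwise, we raise the $\sigma_i$ until $\sum_i\alpha_i=1$, which can only reduce $\epsilon_n$. The function $\Psi$ is nonincreasing in each argument, and it is convex by the second fact. Let $\boldsymbol{\sigma}^{(0)}=(\sigma_0,\cdots,\sigma_0)$, and let $\boldsymbol{\sigma}^{(i)}$ be this vector with its $i$th entry set to zero. Given the key, any $n-1$ packets are independent and uniform, and they determine the remaining one. Hence
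\[
  \Psi(\boldsymbol{\sigma}^{(0)})\leq\Psi(\boldsymbol{\sigma}^{(i)})=(n-1)q(\sigma_0).
\]
The vector $(\sigma_1,\cdots,\sigma_n)$ is entrywise at least
\[
  \Big(1-\sum_i\alpha_i\Big)\boldsymbol{\sigma}^{(0)}+\sum_i\alpha_i\boldsymbol{\sigma}^{(i)}.
\]
So $\Psi\leq(n-1)q(\sigma_0)$, and $\epsilon_n\geq\sum_iL\alpha_i-(n-1)q(\sigma_0)$.
\end{IEEEproof}

If a family of codes is decodable at every $E_b/N_0>\ln2$, as the biorthogonal codes are, then the bound on $q'$ gives $q(\sigma_0)=o(L)$. For such a family and fixed $n$, the additive estimate holds up to $o(L)$, with $l_i$ read as $q(\sigma_i)$.

\subsection{Comparison at a fixed rate}
Under the assumptions of Theorem \ref{th:erasure} with $g(\rho)=o(N)$, or those of Theorem \ref{th:RM}, we see the following for fixed $n$.
\begin{itemize}
  \item For identical channels with $C_{(1)}<R$, \eqref{eq:Diid} has two phases. While $n(R-C_{(1)})\leq R-C_{(n)}$, the XOR keeps all the secrecy of the packets up to $o(N)$. In this phase, no other function of the packets does better.
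  \item In the second phase, the leakage is $NC_{(n)}+o(N)$, while \eqref{eq:additive} eventually predicts none. More generally, $D<R$ whenever all $C_i>0$. So a fixed number of packets leaks a positive fraction of a full-length key.
  \item If packet $i$ is the only one with $C_i<R$, then $D=R-C_i$. Counting an undecodable packet as fully missed, as in \cite[Sec.~III]{HuaRemark}, gives $R$ instead. Our bounds are uniform in the channels. So, for block fading, the correct value follows by averaging $D$ over Eve's channel gains.
\end{itemize}

For example, take $L=12{,}000$ and $N=24{,}000$, and let Eve lose each bit with probability $0.6$. Each packet then leaves her at least about $2{,}400$ bits of uncertainty, and \eqref{eq:additive} predicts a perfect key after six packets. By \eqref{eq:pn}, every code without a zero coordinate has $p_6<\exp(-98)$, and $p_n\geq0.99$ requires $n\geq17$. Seventeen packets suffice if $\gamma(0.575)\leq10^{-4}$.

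\section{Conclusion}
This paper has studied the AAA key when Eve keeps a noisy copy of every coded packet. For a fixed number of independent uniform packets, its equivocation is $ND+o(N)$ in two settings: erasure channels with any capacity-achieving linear code, and arbitrary BMS channels with RM codes. In both, Eve can do no better to first order than to group the packets and add her observations within each group. Under the conditions of Corollary \ref{co:threshold}, a full-length key becomes strongly secret just beyond $\log N/\log(1/\eta)$ packets. For noisy channels and codes other than RM codes, only the regimes of Theorems \ref{th:strong} and \ref{th:gauss} have been settled here. Whether the formula holds on all BMS channels for every linear code that achieves the capacity of the binary symmetric channel is left open.

\end{document}
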